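# A Beta Law and a Sharp √2 Risk Bound for Spectral Clustering of Well-Separated Nonlinear Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage guarantees for conformal clustering depend on an estimate of the label posterior, and it has been unclear whether spectral clustering supplies one. We determine what spectral clustering outputs at the points whose labels are uncertain. The clusters are connected sets of arbitrary shape in fixed dimension that satisfy a lower mass bound, each observed with its own unknown smooth, strongly log-concave noise. Their separation tends to infinity, the sample size is polynomially larger than the inverse Bayes risk, and the graph has a Gaussian kernel with bandwidth in an explicit range. In this regime, the barycentric coordinates of the spectral embedding are asymptotically a Beta distribution function of the true posterior. This gives the exact asymptotic risk of normalized spectral clustering. It is at most $\sqrt2+o(1)$ times the Bayes risk, and $\sqrt2$ cannot be improved. If the clusters share a symmetric noise law, the coordinates estimate the posterior with error negligible relative to the Bayes risk, and they yield conformal sets with asymptotically exact coverage and optimal size. The other diffusion-map normalizations that we study never estimate the posterior to this accuracy.

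## 1 Introduction

Spectral clustering [18] is a standard way to find groups that are not linearly separable. It embeds the data using eigenvectors of a graph Laplacian and rounds the embedding with $K$-means. Most points land near one of $K$ centers, and a few land in between. It is tempting to read these intermediate positions as membership probabilities [8], although the algorithm involves no model for the labels.

Conformal clustering makes this reading consequential. Hur, Nath and Allen [11] construct confidence sets for cluster labels by calibrating on labels sampled from a soft clustering. Nath, Hur and Allen [15] give a weighted version whose coverage loss is at most the total variation error of an estimated posterior. They report good results with spectral clustering on moons and circles, and leave consistency for such nonlinear clusters open.

The relevant unit of error is the Bayes risk $R^*$. At miscoverage levels $\alpha\ge R^*$, a single label per point suffices. At smaller levels, an error of order $R^*$ makes the guarantee uninformative, and even one-hot Bayes labels have error exactly $R^*$. Soft labels therefore need error $o(R^*)$.

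To our knowledge, existing theory does not describe graph Laplacian embeddings at this scale. Consistency results [19] identify a limiting operator but not its relation to the posterior. The closest works, by Schiebinger, Wainwright and Yu [17] and García Trillos, Hoffmann and Hosseini [10], show that most points of a nonparametric mixture are embedded in nearly orthogonal cones. The latter compares the eigenspace with square roots of the posterior, but its error bound is too large to distinguish these from indicators. Löffler, Zhang and Zhou [13] obtain the optimal error exponent for linear spectral clustering of isotropic Gaussian mixtures. Recent results treat exact recovery [12] and noise that is small relative to the bandwidth [1].

**Our Contribution** We work with well-separated connected clusters, under the assumptions on noise, sample size and bandwidth in Section 2.1. We prove three results for the sample graph, with no removal of outliers.

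1. We give a uniform formula for the embedding at ambiguous points, with vanishing relative error (Theorem 1). The noise may be anisotropic, asymmetric and different in each cluster.
2. We compute the asymptotic ratio of the misclassification risk to the Bayes risk. For the standard normalization, its supremum over shapes and noise laws is $\sqrt2$ (Theorem 2).
3. We give a sufficient condition and a necessary condition for posterior error $o(R^*)$ (Theorem 3), and derive coverage and size guarantees (Corollary 1). This answers the question of [15] for Gaussian-kernel graphs in the small-noise regime.

## 2 Spectral Soft Labels: Risk and Coverage Guarantees

### 2.1 Problem Formulation

Fix $d\ge1$, a known $K\ge2$, and constants $\kappa\ge2$ and $\gamma\in(0,1/2)$. Let $Z\sim G$ be supported on $M_1\cup\dots\cup M_K\subset\mathbb R^d$, and set $Y=k$ when $Z\in M_k$. We observe i.i.d. copies $X_1,\dots,X_n$ of $X=Z+\xi$.

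**(A1) Shapes.** The $M_k$ are compact connected subsets of $B(0,\Delta^\kappa)$, where $\Delta$ is the smallest distance between two of them. Moreover, $G(B(z,r))\ge(r/\Delta)^\kappa$ for all $z\in\bigcup_kM_k$ and $0<r\le1$.

**(A2) Noise.** Given $Z=z\in M_k$, the noise $\xi$ has density proportional to $e^{-V_k}$. Here $V_k\in C^3$, $V_k(0)=0$, $\nabla V_k(0)=0$, $\kappa^{-1}I\preceq\nabla^2V_k\preceq\kappa I$, and $\|\nabla^3V_k\|\le\kappa$.

Let $p_k$ be the density of $X$ on the event $\{Y=k\}$, so that $p=\sum_kp_k$ is the density of $X$. The posterior and the Bayes risk are
$$\eta_k=p_k/p,\qquad R^*=\mathbb E\big[1-\max_k\eta_k(X)\big].$$

**(A3) Sample size and bandwidth.** $(R^*)^{-1-\gamma}\le n\le(R^*)^{-\kappa}$ and $\Delta^{-2+\gamma}\le h\le\Delta^{-1-\gamma}$.

Since $nR^*$ is the expected number of sample points misclassified by the Bayes rule, the lower bound on $n$ says that the sample contains many ambiguous points. We will see that $\log n\asymp\Delta^2$, so $h=(\log n)^{-3/4}$ is admissible when $\Delta$ is large. All $o(\cdot)$ terms refer to $\Delta\to\infty$ and are uniform over (A1)–(A3).

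Fix $\beta\in(0,2]$, and put $\tau=1-\beta/2$ and $\mathsf K(u)=e^{-|u|^2/2h^2}$.

> **Algorithm 1: Spectral Clustering with Soft Labels**
>
> 1. Set $q_i=\sum_j\mathsf K(X_i-X_j)$, $w_{ij}=\mathsf K(X_i-X_j)(q_iq_j)^{-\tau}$, $D_i=\sum_jw_{ij}$ and $\nu_i=D_i/\sum_jD_j$. All sums include $j=i$.
> 2. Let $\mathcal T(x,j)\propto\mathsf K(x-X_j)q_j^{-\tau}$ sum to one over $j$, and let $\mathcal Tg(x)=\sum_j\mathcal T(x,j)g(X_j)$.
> 3. Compute $L^2(\nu)$-orthonormal eigenvectors $\phi_1,\dots,\phi_K$ of $(w_{ij}/D_i)$ for its $K$ largest eigenvalues $1-\lambda_1,\dots,1-\lambda_K$. Set $\Psi(x)=(\mathcal T\phi_k(x)/(1-\lambda_k))_{k\le K}$.
> 4. Choose centers minimizing $\sum_i\nu_i\min_k|\Psi(X_i)-\hat c_k|^2$, and let $\hat{\mathsf C}=[\hat c_1,\dots,\hat c_K]$.
> 5. Return the label $\hat y(x)=\arg\min_k|\Psi(x)-\hat c_k|$, the coordinates $f(x)=\hat{\mathsf C}^{-1}\Psi(x)$, and the Euclidean projection $\hat\pi(x)$ of $f(x)$ onto the probability simplex.

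The choice $\beta=2$ gives the usual normalized Laplacian [18], and $\beta<2$ gives the density normalizations of [7]. The extension in Step 3, the weighted $K$-means in Step 4 and the coordinates in Step 5 follow [3], [2] and [8]. All inverses exist on the event of Theorem 1.

### 2.2 Prelude: A One-Dimensional Calculation and Its Limitations

This subsection is heuristic and is not used in the proofs. For small $h$, the random walk $\mathcal T$ resembles a diffusion with invariant density proportional to $p^\beta$ [7]. The leading eigenfunctions of such a diffusion resemble hitting probabilities of the clusters [5, 14]. In one dimension, a hitting probability has derivative proportional to $p^{-\beta}$.

Suppose that $p_1\propto e^{-ax}$ and $p_2\propto e^{bx}$ near the decision boundary, and let $s=a/(a+b)$. Changing variables to $\eta=\eta_2$ gives
$$p^{-\beta}\,dx\ \propto\ \eta^{\beta s-1}(1-\eta)^{\beta(1-s)-1}\,d\eta .$$
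This is a Beta density, and it is uniform exactly when $\beta=2$ and $s=1/2$.

The calculation ignores the geometry of the clusters, the sampling error, and the outliers that could create spurious eigenvectors. It also concerns a region of exponentially small probability, which ordinary perturbation bounds do not resolve.

### 2.3 The Beta Law and Its Consequences

For $k\ne l$, define the log-odds and the *slope ratio*
$$t_{kl}=\log\frac{p_l}{p_k},\qquad s_{kl}=\frac{|\nabla\log p_k|}{|\nabla\log p_k|+|\nabla\log p_l|}.$$
Let $\sigma(t)=e^t/(1+e^t)$. Let $F_s(t)$ be the $\mathrm{Beta}(\beta s,\beta(1-s))$ distribution function evaluated at $\sigma(t)$.

Fix a sufficiently large constant $A=A(d,K,\kappa)$, and define the *ambiguous region*
$$\mathcal A=\bigcup_{k<l}\mathcal A_{kl},\qquad\mathcal A_{kl}=\{\min(p_k,p_l)\ge\Delta^{-A}R^*\}.$$
We will show that these sets are disjoint and carry a fraction $1-o(1)$ of the Bayes risk. On $\mathcal A_{kl}$, the number $\sigma(t_{kl})$ equals $\eta_l$ up to an exponentially small error. Write $e_1,\dots,e_K$ for the standard basis.

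**Theorem 1 (Beta law).** *Assume (A1)–(A3), with $\Delta$ sufficiently large. With probability at least $1-1/\Delta$, the output labels can be permuted so that the following hold.*

*(a) For every $x\in\mathcal A_{kl}$, with $F=F_{s_{kl}(x)}(t_{kl}(x))$,*
$$\big\|f(x)-Fe_l-(1-F)e_k\big\|_1\le\Delta^{-\gamma/3}\min(F,1-F).$$

*(b) Uniformly over $x\notin\mathcal A$ with $p(x)\ge\Delta^{-A/2}R^*$, we have $f(x)=e_k+o(1)$ and $\hat y(x)=k$, where $k$ is the Bayes label of $x$.*

*The points covered by neither part have probability $o(R^*)$.*

All proofs are in the appendices. From now on we use the permutation of Theorem 1. Expectations over a new pair $(X,Y)$ are conditional on the sample.

Let $\mu$ be the law of $s_{kl}(x)$ when the pair $k<l$ and the point $x\in\mathcal A_{kl}$ are drawn with density proportional to $\min(p_k,p_l)$. Let $t_s$ solve $F_s(t_s)=1/2$, and set
$$\varrho_\beta(s)=(1-s)e^{-st_s}+se^{(1-s)t_s}.$$

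**Theorem 2 (Exact risk).** *On the event of Theorem 1,*
$$\frac{\mathbb P(\hat y(X)\ne Y)}{R^*}=\int\varrho_\beta\,d\mu+o(1).$$
*Moreover, $\varrho_\beta(1/2)=1$ and $\sup_{0<s<1}\varrho_\beta(s)=2^{1/\beta}$. Thus the risk is at most $(2^{1/\beta}+o(1))R^*$. No smaller constant works for all $\kappa$, even for two Gaussians on the line.*

For the standard normalization the constant is $\sqrt2$. It does not depend on the dimension, the number of clusters, their shapes or their noise laws.

**Theorem 3 (Calibration).** *On the event of Theorem 1, the following hold.*

*(a) If $\beta=2$ and $V_1=\dots=V_K$ is even, then $\mathbb E\|\hat\pi(X)-\eta(X)\|_1=o(R^*)$ and $\mathbb P(\hat y(X)\ne Y)=(1+o(1))R^*$.*

*(b) If $\mathbb E\|\hat\pi(X)-\eta(X)\|_1=o(R^*)$ along some sequence of models and samples with $\Delta\to\infty$, then $\beta=2$ and $\mu$ converges weakly to the point mass at $1/2$.*

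Part (a) allows anisotropic and non-Gaussian noise, although the kernel is isotropic and the noise law is never estimated.

To form confidence sets, take $n_{ca}$ further unlabeled points and sample their labels from $\hat\pi$. Apply split conformal prediction with score $-\hat\pi_y(x)$, breaking ties by independent uniform variables, and call the result $\hat{\mathcal C}$. This is Algorithm 1 of [15] with $\hat\pi$ as both the label generator and the estimated posterior, so that all weights are equal. Let $\mathrm{Size}^*(\alpha)$ be the smallest expected size of a randomized label set with miscoverage at most $\alpha$ when the model is known.

**Corollary 1 (Coverage and size).** *In the setting of Theorem 3(a), suppose that $\alpha\le1/2$, $\liminf\alpha/R^*>0$ and $\alpha n_{ca}\to\infty$. Conditionally on both samples and the sampled labels,*
$$\mathbb P(Y\notin\hat{\mathcal C}(X))=(1+o_P(1))\alpha,\qquad\mathbb E|\hat{\mathcal C}(X)|\le\mathrm{Size}^*\big((1-o_P(1))\alpha\big).$$

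## 3 Examples

**Gaussian Mixture Models** Take two Gaussians on the line with standard deviations $1$ and $\omega$. On $\mathcal A$, the slope ratio $s_{12}$ tends to $\omega/(1+\omega)$. For $\omega=3$ and $\beta=2$, the relevant law is $\mathrm{Beta}(3/2,1/2)$. A point with posterior $1/2$ then receives limiting weight $1/2-1/\pi\approx0.18$ for the wider cluster, and the limiting risk ratio is about $1.20$.

**Nonlinear Clusters** Take uniform distributions on fixed disjoint arcs or circles, and add $\epsilon\xi$ for a common symmetric noise satisfying (A2). After division by $\epsilon$, assumption (A1) holds with $\Delta\asymp1/\epsilon$. Under (A3), every $\beta\in(0,2]$ has risk ratio tending to one as $\epsilon\to0$, but only $\beta=2$ returns the posterior. For example, $\beta=1$ returns $\frac2\pi\arcsin\sqrt\eta$.

## 4 Discussion

At the scale of the Bayes risk, the spectral embedding depends on the model only through the posterior and the slope ratio. Density normalization distorts the soft labels, and unequal slopes also move the decision boundary.

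The results are asymptotic in the separation and do not assert consistency at a fixed noise level. They also keep $d$ and $K$ fixed. The experiments in [15] use mutual nearest-neighbor graphs and fit a Gaussian mixture to the embedding, and our proofs cover neither choice.

## A Technical Lemmas

The positive constants $c,C$ depend only on the fixed parameters, and $\Delta$ is large. Put
$$\delta=h\Delta\in[\Delta^{-1},\Delta^{-\gamma}],\qquad S=\Delta^{2-2\gamma}\log^2\Delta,\qquad S_1=\Delta^{2-3\gamma/2},\qquad S_2=\Delta^{2-\gamma}.$$
Thus $\Delta\ll S\ll S_1\ll S_2\ll\Delta^2$. We write $x\lesssim y$ if $x\le e^{CS}y$, and $x\approx y$ if $\Delta^{-C}\le x/y\le\Delta^C$. The symbol $\asymp$ means equality up to constants.

### A.1 Geometry of the Model

Define
$$U_k(x)=\min_{z\in M_k}V_k(x-z),\qquad U=\min_kU_k,\qquad E=\min_{k\ne l}\min_x\max\{U_k(x),U_l(x)\}.$$
Let $\ell(x)$ be an index attaining $U(x)$. The sets $\{U_k<E\}$ are disjoint. By (A2), $2V_k/\kappa\le|\nabla V_k|^2\le2\kappa V_k$. Hence $\sqrt{U_k}$ is $C$-Lipschitz, and $E\asymp\Delta^2$.

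Integrating over a ball of radius $\Delta^{-\kappa}$ around the minimizing $z$ gives the lower bound in
$$\Delta^{-C}e^{-U_k}\le p_k\le Ce^{-U_k}\quad\text{on }B(0,2\Delta^\kappa).\tag{1}$$
The upper bound holds everywhere. It follows that $R^*\approx e^{-E}$. For the upper bound on $R^*$, use $p-\max_kp_k\le\sum_{k<l}\min(p_k,p_l)\le Ce^{-E}$ inside this ball and the noise tail outside it. For the lower bound, integrate over a ball of radius $1/\Delta$ around a point attaining $E$.

Consequently $\log n\asymp\Delta^2$. Fix $C_0$ so large that $\mathcal B=\{U\le C_0\Delta^2\}$ contains $\{U\le 2E\}$ and $\mathbb P(X\notin\mathcal B)\le n^{-2}$. The volume of $\mathcal B$ is at most $\Delta^C$.

For $x\in\mathcal B$, (1) gives
$$\mathbb P\big(V_k(x-Z)>U_k(x)+u\mid X=x,Y=k\big)\le\Delta^Ce^{-u}.\tag{2}$$
Under this conditional law, $\nabla\log p_k=-\mathbb E\nabla V_k$ and $\nabla^2\log p_k=\operatorname{Cov}(\nabla V_k)-\mathbb E\nabla^2V_k$. Differentiating once more and using (2),
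$$|\nabla^j\log p_k|\le C\Delta^j\quad(j=1,2,3)\quad\text{wherever }U_k\le2E.\tag{3}$$
The same holds for $p$ wherever $U\le2E$.

We also record three bounds, valid for $x,y\in\mathcal B$ and any fixed $C'$:
$$\begin{gathered}|U(x)-U(y)|\le C\Delta|x-y|,\qquad\mathsf K(x-y)^{1/2}e^{C'\Delta|x-y|}\le e^{C'^2\delta^2}\le2,\\ E-U(x)\le C\Delta|x-y|\quad\text{if }\ell(x)\ne\ell(y).\end{gathered}\tag{4}$$
The last holds because $U_{\ell(x)}(y)\ge E$.

**Lemma 1.** *Suppose that $k\ne l$, $\log\Delta\le u=o(\Delta^2)$, and $U_k(x),U_l(x)\le E+u$. Then $U_k(x),U_l(x)\ge E-Cu$, and $U_j(x)\ge E+c\Delta^2$ for every other $j$.*

*The slopes $a=|\nabla\log p_k(x)|$ and $b=|\nabla\log p_l(x)|$ are of order $\Delta$. For some unit vector $\mathbf v$ and all $|y-x|\le u/\Delta$,*
$$\nabla\log p_k(y)=-a\mathbf v+O(\sqrt u),\qquad\nabla\log p_l(y)=b\mathbf v+O(\sqrt u),$$
*and both Hessians are $O(u)$. If $V_k=V_l$ is even, then $|a-b|\le C\sqrt u$.*

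*Proof.* Call $z\in M_k$ admissible if $V_k(x-z)\le E+u$, and likewise for $z'\in M_l$. For an admissible pair, put $g=\nabla V_k(x-z)$ and $g'=\nabla V_l(x-z')$. By the definition of $E$, no displacement of $x$ brings both potentials below $E$.

One of the potentials, say $V_l(x-z')$, is at least $E$, so $|g'|\asymp\Delta$. The displacement $-2ug'/|g'|^2$ brings it below $E$ and changes the other by at most $Cu$. Hence both potentials are at least $E-Cu$, and $|g|\asymp\Delta$.

Let $\mathbf n=g/|g|+g'/|g'|$. Then $g\cdot\mathbf n=|g||\mathbf n|^2/2$, and similarly for $g'$. For small $c'$, the displacement $-c'\Delta\mathbf n$ therefore lowers both potentials by at least $c\Delta^2|\mathbf n|^2$. It follows that $|\mathbf n|\le C\sqrt u/\Delta$.

These two steps remain valid for $u=c\Delta^2$ with $c$ small. Three unit vectors cannot be pairwise nearly opposite, which proves the claim about $U_j$.

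The gradients at admissible points of $M_k$ now share a direction up to $O(\sqrt u/\Delta)$. To compare their lengths, let $\Theta=V_k\circ(\nabla V_k)^{-1}$. Its gradient at $g$ is $(\nabla^2V_k)^{-1}g$, which has norm at most $\kappa|g|$ and radial component at least $|g|/\kappa$. All admissible gradients satisfy $\Theta(g)=E+O(u)$. Rotating one onto the direction of another changes $\Theta$ by $O(\Delta\sqrt u)$, so their lengths differ by $O(\sqrt u)$. The same holds for $M_l$. If $V_k=V_l$ is even, then so is $\Theta$, and the argument also compares $g$ with $-g'$.

Finally, let $|y-x|\le u/\Delta$. By (2), the conditional laws of $Z$ at $y$ put all but an arbitrarily small inverse power of $\Delta$ on points admissible at $x$ with slack $Cu$. Moving from $x$ to $y$ changes each gradient by $O(u/\Delta)=O(\sqrt u)$. The formulas after (2) complete the proof. ∎

In particular, all slope ratios used below lie in a fixed interval $[c,1-c]$. For such $s$,
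$$F_s'(t)=\frac{e^{\beta st}(1+e^t)^{-\beta}}{\mathrm B(\beta s,\beta(1-s))}\asymp\min\{F_s(t),1-F_s(t)\},\tag{5}$$
where $\mathrm B$ is the Beta function.

On $\mathcal A_{kl}$, Lemma 1 applies with $u=C\log\Delta$. Hence the sets $\mathcal A_{kl}$ are disjoint. On each, $|t_{kl}|\le C\log\Delta$ and the other components are exponentially negligible. Since $\mathcal B$ has polynomial volume and $A$ is large,
$$\mathbb P\big(p(X)<\Delta^{-A/2}R^*\big)=o(R^*),\qquad\sum_{k<l}\int_{\mathcal A_{kl}}\min(p_k,p_l)=(1+o(1))R^*.\tag{6}$$

### A.2 The Sample Graph

Put $m(x)=ne^{-U(x)}$ and $m_i=m(X_i)$. Tile $\mathbb R^d$ by cubes of side $\Delta^{-10}$. A cube $Q$ meeting $\mathcal B$ satisfies $n\mathbb P(X\in Q)\approx m(x)$ for $x\in Q$. Call it *dense* if $n\mathbb P(X\in Q)\ge\Delta^{21}$.

Call $x$ *regular* if it is a sample point or if $U(x)\le(1+\gamma/2)E$. In the second case its cube is dense, by (A3).

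**Lemma 2.** *With probability at least $1-1/\Delta$, all sample points lie in $\mathcal B$, every dense cube $Q$ contains $(1+O(\Delta^{-10}))n\mathbb P(X\in Q)$ of them, and*
$$\sum_i1/m_i\le\Delta^C.\tag{7}$$
*On this event, $q_i\approx m_i$, $D_i\approx m_i^{\beta-1}$ and $\sum_iD_i\approx n^\beta$. For regular $x$,*
$$\mathcal T(x,j)\le\Delta^C\,\mathsf K(x-X_j)^{1/2}/m_j,\qquad\mathcal T(x,j)\le\Delta^Ce^{\beta U(x)}\nu_j.\tag{8}$$

*Proof.* The cube counts follow from Chernoff's inequality and a union bound over $\Delta^C$ cubes. Markov's inequality gives (7), because $\mathbb E[e^{U(X)}1_{\mathcal B}(X)]\le\Delta^C$.

By (7), $\sum_jg_j\le\Delta^C\max_jm_jg_j$ for all $g\ge0$. With (4), this gives $q_i\le\Delta^Cm_i$. For the lower bound, use the cube of $X_i$ if it is dense. Otherwise $m_i\approx1$, and the term $j=i$ suffices.

The same argument gives $\sum_j\mathsf K(x-X_j)q_j^{-\tau}\approx m(x)^{1-\tau}$ for regular $x$. Hence $D_i\approx m_i^{1-2\tau}=m_i^{\beta-1}$. The total degree is bounded above using (7), and below using a cube meeting $M_1$. Now (8) follows from (4) and $\nu_j\approx e^{-\beta U(X_j)}/m_j$. ∎

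We work on this event from now on. Let $\mathcal Lg=\operatorname{tr}\nabla^2g+\beta\nabla\log p\cdot\nabla g$.

**Lemma 3.** *Let $U(x)\le(1+\gamma/4)E$. Suppose that $|\nabla^jg|\le N\Delta^j$ on $B(x,2/\Delta)$ for $0\le j\le3$, and that $|g(X_i)|\le N\Delta^Ce^{C\Delta^2|X_i-x|^2}$ for all $i$. Then*
$$\mathcal Tg(x)-g(x)=\tfrac12h^2\mathcal Lg(x)+O(N\delta^3).$$

*Proof.* By (7) and (8), points farther than $1/\Delta$ from $x$ contribute at most $N\Delta^Ce^{-1/(8\delta^2)}$, which is negligible. The same truncation applies to $q_i$ for the remaining points.

All cubes now involved are dense, and $|\nabla\log\mathsf K|\le C\Delta^3$ at these distances. We may thus replace sums by integrals against $np$, with relative error $O(\Delta^{-7})=O(\delta^3)$ in the weights. Taylor's theorem and (3) give
$$q_i=n(2\pi h^2)^{d/2}p(X_i)\Big[1+\frac{h^2}2\frac{\operatorname{tr}\nabla^2p}{p}(X_i)+O(\delta^3)\Big].$$
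If $X_i=x+h\zeta$, the bracket differs from a constant depending only on $x$ by $O(\delta^3(1+|\zeta|))$. Since $1-\tau=\beta/2$,
$$\mathcal Tg(x)=\frac{\mathbb E[(p^{\beta/2}g)(x+h\zeta)]}{\mathbb E[p^{\beta/2}(x+h\zeta)]}+O(N\delta^3),$$
where $\zeta$ is standard Gaussian conditioned on $|\zeta|\le1/\delta$. Expanding to second order proves the claim. ∎

### A.3 The Eigenvectors

The next proof combines canonical paths [9] with a truncation argument from elliptic equations with measure data [4].

**Lemma 4.** *After a permutation of the labels, the following hold.*

*(a) For regular $x$, $\ |f(x)-e_{\ell(x)}|\lesssim\min\{e^{\beta(U(x)-E)},e^{\beta(U(x)-E)/2}\}$.*

*(b) Everywhere, $|\mathcal Tf-f|\lesssim e^{-\beta E}|f|$.*

*(c) For some $\omega_1,\dots,\omega_K\in(0,1]$,*
$$|\Psi-\hat c_j|^2-|\Psi|^2=(1-2f_j)/\omega_j+O\big(e^{-c\Delta^2}(1+|f|)\big).$$

*Proof.* Write $\Lambda=e^{-\beta E}$, $\ell_i=\ell(X_i)$, and $\mathcal E(g)=\frac12\sum_{i,j}w_{ij}(g_i-g_j)^2$. Fix a cube $Q_k^*$ meeting each $M_k$, and let $\bar g_k$ be the lower median of $g$ on its sample points.

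*Step 1: a Poincaré inequality.* We claim that every $g$ satisfies
$$\sum_iD_i(g_i-\bar g_{\ell_i})^2\lesssim\mathcal E(g).\tag{9}$$
Let $z\in M_{\ell_i}$ attain $U(X_i)$. By convexity, $U(z+\theta(X_i-z))\le\theta U(X_i)$ for $0\le\theta\le1$. By (7), $U(X_i)\le\log n+C\log\Delta$. We can therefore choose $\theta\ge1-C\Delta^{-2}\log\Delta$ so that the segment from $y=z+\theta(X_i-z)$ to $z$ meets only dense cubes. Note that $|X_i-y|\le C\Delta^{-1}\log\Delta$.

The cube $Q$ of $y$ contains $\approx m_i$ sample points. The lower bound on $h$ gives $w_{ij}\gtrsim m_i^{-2\tau}$ for each of them. Writing $g_Q$ for the average over $Q$,
$$D_i(g_i-g_Q)^2\lesssim\sum_jw_{ij}(g_i-g_j)^2.$$
These terms sum to $\lesssim\mathcal E(g)$.

Join $Q$ to $Q^*_{\ell_i}$ by a chain of at most $\Delta^C$ touching cubes, each meeting the segment or the connected set $M_{\ell_i}$. Two consecutive cubes $Q',Q''$ each contain $\approx N$ points for some $N\gtrsim m_i$, and the weights between them are $\approx N^{-2\tau}$. By Jensen's inequality,
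$$(g_{Q'}-g_{Q''})^2\lesssim\mathcal E(g)/m_i^\beta.$$
The same bound holds for the squared difference of the mean and median on $Q^*_{\ell_i}$, which is at most the variance there. Sum along the chain. Since $\sum_iD_i/m_i^\beta\approx\sum_i1/m_i\le\Delta^C$, we obtain (9).

*Step 2: eigenvectors.* By (7) and (4),
$$\sum_{\ell_i\ne\ell_j}w_{ij}\le\Delta^C\max_{\ell_i\ne\ell_j}\mathsf K(X_i-X_j)(m_im_j)^{\beta/2}\le\Delta^Cn^\beta\Lambda.$$
Each class has mass $\omega_k=\nu\{i:\ell_i=k\}\approx1$. The min–max principle, applied to functions constant on classes, gives $\lambda_K\lesssim\Lambda$.

Let $\phi$ be one of the eigenvectors, with eigenvalue $1-\lambda$. By (9), $\|\phi-\bar\phi_\ell\|_{L^2(\nu)}^2\lesssim\Lambda$. For $u>0$, let $g$ be $\phi-\bar\phi_k$ clipped to $[-u,u]$. Then $\bar g_k=0$, and
$$\mathcal E(g)\le\tfrac12\sum_{i,j}w_{ij}(\phi_i-\phi_j)(g_i-g_j)=\lambda\sum_iD_i\phi_ig_i\le\lambda u\sum_iD_i.$$
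Applying (9) for each $k$ gives $\nu(|\phi-\bar\phi_\ell|\ge u)\lesssim\Lambda/u$. Integrate this over $\Lambda\le u\le1$, and use the $L^2$ bound for $u>1$. With $c_k\in\mathbb R^K$ the vector of medians of the eigenvectors on $Q_k^*$, we obtain
$$\sum_i\nu_i\big(|\Psi(X_i)-c_{\ell_i}|+|\Psi(X_i)-c_{\ell_i}|^2\big)\lesssim\Lambda.\tag{10}$$

*Step 3: centers.* Let $\mathsf C=[c_1,\dots,c_K]$. By orthonormality and (10), $\mathsf C\operatorname{diag}(\omega)\mathsf C^\top=I+O(e^{-c\Delta^2})$. Thus
$$\mathsf C^\top\mathsf C=\operatorname{diag}(1/\omega)+O(e^{-c\Delta^2}).$$
In particular, the $c_k$ are at least $1$ apart.

The optimal $K$-means cost is $\lesssim\Lambda$. So, after a permutation, $|\hat c_k-c_k|\lesssim\Lambda^{1/2}$, and each cell has mass $\approx1$. If $i$ belongs to cell $k\ne\ell_i$, then $|\Psi(X_i)-c_k|\le|\Psi(X_i)-c_{\ell_i}|+o(1)$, which forces $|\Psi(X_i)-c_{\ell_i}|\ge1/4$. Hence $|\Psi(X_i)-c_k|\le2|\Psi(X_i)-c_{\ell_i}|$ throughout cell $k$.

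Since $\hat c_k$ is the weighted mean of its cell, (10) improves the bound to $|\hat c_k-c_k|\lesssim\Lambda$. Expanding $|\hat{\mathsf C}f-\hat c_j|^2$ now proves (c). The identity $\mathcal Tf=\hat{\mathsf C}^{-1}\operatorname{diag}(1-\lambda_k)\hat{\mathsf C}f$ proves (b).

*Step 4: pointwise bounds.* The bound (10) now also holds for $f(X_i)-e_{\ell_i}$. By the second part of (8) and Jensen's inequality, $\mathcal T|f-e_\ell|(x)$ obeys the bound in (a). By the first part of (8), together with (4) and (7),
$$\sum_{j:\ell_j\ne\ell(x)}\mathcal T(x,j)\lesssim\min\{1,e^{\beta(U(x)-E)}\}.$$
Combining these with (b) proves (a). ∎

We now resolve the transition between clusters. The proof uses barriers and a discrete maximum principle, a method used for graph learning in [6].

**Lemma 5.** *Suppose that $|U(x)-E|\le S_1$. Let $k$ and $l$ index the smallest and second smallest $U_j(x)$. Then one of the following holds.*

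*(i) $U_l(x)>E+S_2$ and $|f(x)-e_k|\le e^{-cS_2}$.*

*(ii) $U_l(x)\le E+CS_2$ and, with $s=s_{kl}(x)$, $t=t_{kl}(x)$ and $\theta=1/\log\Delta$,*
$$\big|f(x)-F_s(t)e_l-(1-F_s(t))e_k\big|\le C\Delta^{-\gamma/2}\theta^{-1}F_s'(t)^{1-\theta}+e^{-cS_2}.$$

*Proof.* Let $r=C_1S_2/\Delta$, with $C_1$ chosen below, and put
$$\mathcal D=\{y:|y-x|<r,\ U(y)>E-S_2\}.$$
On $\mathcal D$ we have $U=E+O(S_2)$. In each use of Lemma 3 below, the derivative bounds follow from (3). The growth bound follows from (1) and the Lipschitz property of $\sqrt{U_j}$.

*Step 1: a confining barrier.* Define
$$B(y)=\Big(\frac{p(x)}{p(y)}\Big)^{\beta/2}\sum_{i=1}^d\cosh\big(c_1\Delta(y-x)_i\big).$$
Direct differentiation gives
$$\mathcal LB/B=c_1^2\Delta^2-\tfrac\beta2\operatorname{tr}\nabla^2\log p-\tfrac{\beta^2}4|\nabla\log p|^2.$$
Use the mean and covariance formulas after (2), now conditioning only on $X=y$. Since $\beta\le2$, the right side is at most
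$$c_1^2\Delta^2-\tfrac{\beta^2}4\mathbb E\big[|\nabla V_Y(y-Z)|^2\mid X=y\big]+C.$$
The expectation is at least $2U(y)/\kappa$. For small $c_1$, Lemma 3 therefore gives
$$\mathcal TB-B\le-c\delta^2B\quad\text{on }\mathcal D.\tag{11}$$
Also $B\ge e^{-CS_2}$ on $\mathcal D$, and $B(x)=d$.

*Step 2: the profile.* Choose $C_2\ge1$ large in terms of $C_1$. If $U_l(x)>E+C_2S_2$, then $U_j>E$ on $B(x,2r)$ for all $j\ne k$. In this case set $\mathbf F\equiv e_k$ and $W\equiv0$.

Otherwise, apply Lemma 1 with $u=CS_2$, large enough to cover $B(x,2r)$. Keep $s=s_{kl}(x)=a/(a+b)$ fixed, let $t=t_{kl}(y)$ vary, and set
$$\mathbf F(y)=F_s(t)e_l+(1-F_s(t))e_k,\qquad W(y)=F_s'(t)^{1-\theta}.$$
On $\mathcal D$, Lemma 1 gives $\nabla^2t=O(S_2)$ and
$$\nabla t=(a+b)\mathbf v+O(\sqrt{S_2}),\qquad\nabla\log p=(a+b)(\sigma(t)-s)\mathbf v+O(\sqrt{S_2}).$$
Hence every smooth $H$ satisfies
$$\mathcal L(H\circ t)=(a+b)^2\Big[H''+\beta(\sigma-s)H'+O(\Delta^{-\gamma/2})(|H'|+|H''|)\Big].$$
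For $H=F_s$, the first two terms cancel by (5). For $H=(F_s')^{1-\theta}$, they sum to
$$-(1-\theta)\big[\beta\sigma(1-\sigma)+\theta\beta^2(\sigma-s)^2\big]H\le-c\theta H.$$
At $y\in\mathcal D$, apply Lemma 3 to $\mathbf F-\mathbf F(y)$ and to $W$, both with $N=CW(y)$. Since $\delta\le\Delta^{-\gamma}$,
$$|\mathcal T\mathbf F-\mathbf F|\le C\delta^2\Delta^{-\gamma/2}W,\qquad\mathcal TW-W\le-c\theta\delta^2W.\tag{12}$$
These inequalities hold trivially in the first case.

*Step 3: comparison.* Fix a coordinate $j$ and a sign, and define
$$v=\pm(f_j-\mathbf F_j)-C_3\Delta^{-\gamma/2}\theta^{-1}W-e^{-c_2S_2}(1+B).$$
By Lemma 4, $|\mathcal Tf-f|\le e^{-c\Delta^2}$ on $\mathcal D$. For large $C_3$, (11) and (12) then give
$$\mathcal Tv-v\ge e^{-CS_2}\quad\text{on }\mathcal D.\tag{13}$$

A sample point $y\notin\mathcal D$ is of one of three kinds.

- Suppose that $U(y)\le E-S_2$ and $|y-x|<2r$. In the first case of Step 2, $\ell(y)=k$. In the second, $\ell(y)\in\{k,l\}$ and the log-odds favor $\ell(y)$ by at least $S_2-C\log\Delta$. By Lemma 4(a) and (5), both $f(y)$ and $\mathbf F(y)$ are within $e^{-cS_2}$ of $e_{\ell(y)}$, with $c$ independent of $C_1$. So $v(y)\le0$ if $c_2$ is small.
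- Suppose that $U(y)>E-S_2$ and $|y-x|\ge r$. Then $|f-\mathbf F|(y)\lesssim e^{\beta(U(y)-E+S_2)/2}$, while
$$B(y)\ge\Delta^{-C}e^{\beta(U(y)-E-S_1)/2}e^{c_1C_1S_2/\sqrt d}.$$
So $v(y)\le0$ if $C_1$ is large.
- Suppose that $U(y)\le E-S_2$ and $|y-x|\ge2r$. Then $v(y)\le2$. By (7) and (8), the total transition probability from any point of $\mathcal D$ to such points is at most $\Delta^Ce^{-r^2/4h^2}\le e^{-c\Delta^2}$.

Consider the maximum of $v$ over $x$ and the sample points in $\mathcal D$. If it were positive, the maximizer would satisfy $\mathcal Tv-v\le2e^{-c\Delta^2}$, contradicting (13). Hence $v(x)\le0$ for every coordinate and sign. ∎

### A.4 Integration over the Ambiguous Region

**Lemma 6.** *Let $g(t,s)$ be a fixed continuous function that vanishes for large $|t|$. Then*
$$\frac1{R^*}\sum_{k<l}\int_{\mathcal A_{kl}}g(t_{kl},s_{kl})\,p\,dx=\int\bar g\,d\mu+o(1),$$
*where $\bar g(s)=s(1-s)\int g(t,s)P_s(t)\,dt$ and $P_s(t)=e^{-st}+e^{(1-s)t}$.*

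*Proof.* The part of $\mathcal A$ with bounded log-odds has probability $O(R^*)$. By uniform approximation, we may thus assume $g\in C^1$.

Fix $k<l$ and drop the subscripts. Put
$$\bar p=p_k^{1-s}p_l^s,\qquad H=\min(p_k,p_l),\qquad\psi_s(t)=\min(e^{-st},e^{(1-s)t}).$$
Then $p_k+p_l=\bar pP_s(t)$, $H=\bar p\psi_s(t)$, and $\int\psi_s=1/(s(1-s))$. The function
$$J(t,s)=\int_{-\infty}^t\big[g(u,s)P_s(u)-\bar g(s)\psi_s(u)\big]du$$
vanishes at both infinities. It satisfies $|J|+|\partial_sJ|\le C(1+|t|)\psi_s(t)$.

Let $\chi=\min\{1,(\Delta^AH/R^*-1)_+\}$. The vector field $\chi\bar pJ(t,s)\nabla t/|\nabla t|^2$ is Lipschitz and supported in the compact set $\mathcal A_{kl}$, so its divergence integrates to zero. Lemma 1 with $u=C\log\Delta$ gives
$$|\nabla t|\asymp\Delta,\qquad|t|+|\nabla^2t|\le C\log\Delta,\qquad|\nabla s|\le C\Delta^{-1}\log\Delta.$$
Because $(1-s)a=sb$, it also gives
$$\nabla\log\bar p=(1-s)\nabla\log p_k+s\nabla\log p_l+t\nabla s=O(\sqrt{\log\Delta}).$$

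The divergence is therefore $\chi\bar p\,\partial_tJ+O(H\Delta^{-1}\log^2\Delta)$, apart from the term containing $\nabla\chi$. That term, and the error from replacing $\chi$ by one, are at most $CH\log\Delta$. Both are supported where $H\le2\Delta^{-A}R^*$, so their integrals are $o(R^*)$.

We conclude that $\int_{\mathcal A_{kl}}[g\,(p_k+p_l)-\bar gH]=o(R^*)$. Since $p=(1+o(1))(p_k+p_l)$ there, summing over pairs and using (6) finishes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 1

On $\mathcal A_{kl}$, we have $U_k,U_l=E+O(\log\Delta)$, so case (ii) of Lemma 5 applies. Its statement is symmetric in $k$ and $l$, because $F_{1-s}(-t)=1-F_s(t)$. Since $|t|\le C\log\Delta$, we have $F_s'(t)\ge\Delta^{-C}$, and so $F_s'(t)^{-\theta}\le C$. Part (a) follows from (5).

For $x$ as in (b), $U(x)\le E+C\log\Delta$, and the largest $p_k(x)$ exceeds every other by a factor of at least $c\Delta^{A/2}$. If $U(x)\le E-S_1$, apply Lemma 4(a). Otherwise apply Lemma 5, noting that $|t|\to\infty$ in case (ii). In all cases $f(x)=e_k+o(1)$, and Lemma 4(c) gives $\hat y(x)=k$. The final assertion follows from (6). ∎

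### B.2 Proof of Theorem 2

*The risk formula.* The excess risk is $\mathbb E[\max_j\eta_j(X)-\eta_{\hat y(X)}(X)]$. By Theorem 1, the complement of $\mathcal A$ contributes $o(R^*)$.

Fix $\epsilon>0$. On $\mathcal A_{kl}$, Theorem 1(a) and Lemma 4(c) give $\hat y=l$ when $t>t_s+\epsilon$, and $\hat y=k$ when $t<t_s-\epsilon$. Outside this window, the integrand is $1+o(1)$ times
$$g(t,s)=|2\sigma(t)-1|\cdot1\{t\text{ lies between }0\text{ and }t_s\}.$$
Inside the window it lies in $[0,1]$. Since $t_s$ is continuous in $s$, we can bound the integrand above and below using continuous functions that agree with $g$ when $|t-t_s|\ge2\epsilon$. Apply Lemma 6 and let $\epsilon\to0$. The formula follows from
$$\bar g(s)=s(1-s)\int_0^{t_s}\big(e^{(1-s)t}-e^{-st}\big)dt=\varrho_\beta(s)-1.$$
By symmetry, $t_{1/2}=0$ and $\varrho_\beta(1/2)=1$.

*The upper bound.* Replacing $(s,t)$ by $(1-s,-t)$ if necessary, assume $t_s\ge0$. Put
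$$R(t)=(1-s)e^{-st}+se^{(1-s)t},\qquad D(t)=R(t)^{-\beta}-1+F_s(t).$$
It suffices to prove $D\ge0$ on $[0,\infty)$, since $D(t_s)\ge0$ says that $\varrho_\beta(s)^\beta\le2$. We have $D(0)>0$ and $D(\infty)=0$. With $u=2\sigma(t)-1$,
$$P_s(t)^\beta D'(t)=\frac1{\mathrm B(\beta s,\beta(1-s))}-\frac{\beta s(1-s)\,u}{\big[(1+(2s-1)u)/2\big]^{\beta+1}}.\tag{14}$$
The derivative in $u$ of the subtracted term has the sign of $1-\beta(2s-1)u$. This term is thus unimodal, and the set of $u\in[0,1]$ where (14) is nonpositive is an interval. The interval contains $u=1$ exactly when
$$L(s):=\log\Gamma(\beta s)+\log\Gamma(1+\beta(1-s))-\log\Gamma(\beta)-\beta\log s\ge0.$$
The function $L$ is convex on $(0,1]$, and $L(1)=0$. Since $\beta\le2$,
$$\frac{L'(1)}{\beta}=\frac{\Gamma'}{\Gamma}(\beta)-\frac{\Gamma'}{\Gamma}(1)-1=\frac{\Gamma'}{\Gamma}(\beta)-\frac{\Gamma'}{\Gamma}(2)\le0.$$
Hence $L\ge0$. So $D$ first increases and then decreases to zero, which proves $D\ge0$.

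*Sharpness.* If $\zeta\sim\mathrm{Beta}(\beta s,\beta(1-s))$ and $0<y<1$, the Beta density gives
$$\mathbb P\big((1-\zeta)^{1-s}\le y\big)\to y^\beta\quad\text{as }s\to1.$$
Taking medians, $(1-\sigma(t_s))^{1-s}\to2^{-1/\beta}$. Therefore $e^{(1-s)t_s}\to2^{1/\beta}$, and $\varrho_\beta(s)\to2^{1/\beta}$.

Finally, consider the equal mixture of $N(0,1)$ and $N(\Delta,\omega^2)$. Every point of $\mathcal A$ is $\Delta/(1+\omega)+o(1)$. The two slopes there are asymptotic to $\Delta/(1+\omega)$ and $\Delta/(\omega(1+\omega))$. So $\mu$ tends to the point mass at $\omega/(1+\omega)$, which can be any number in $(0,1)$. ∎

### B.3 Proof of Theorem 3

*(a)* On $\mathcal A$, Lemma 1 gives $|s-1/2|\le C\Delta^{-1}\sqrt{\log\Delta}$. The risk statement follows from Theorem 2.

By (5), $F_s'(t)=\sigma'(t)e^{(2s-1)t}/\mathrm B(2s,2-2s)$. Integrating over the nearer tail gives
$$|F_s(t)-\sigma(t)|=o(1)\min\{\sigma(t),1-\sigma(t)\}\quad\text{for }|t|\le C\log\Delta.$$
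Theorem 1(a) and (6) now yield $\int_{\mathcal A}p\|f-\eta\|_1=o(R^*)$.

Next consider the points in Theorem 1(b), which form a set of volume at most $\Delta^C$. There $p\|\eta-e_k\|_1\le C\Delta^{-A}R^*$, so it remains to bound $p|f-e_k|$.

If $U\le E-S_1$, Lemma 4(a) gives $p|f-e_k|\lesssim e^{U-2E}\le e^{-E-S_1}$, which is negligible. Otherwise use Lemma 5. Its remainder contributes at most $Ce^{-E+S_1-cS_2}$, which is also negligible. In its case (ii), Lemma 1 gives $s=1/2+o(1)$. By (5), the other terms then contribute at most
$$Cp_ke^{-3|t|/4}=C(p_kp_l)^{1/4}p_l^{1/2},$$
where $p_k\ge p_l$ are the two largest components.

For $z\in M_k$ and $z'\in M_l$, evenness and convexity of the common potential $V$ give
$$V(x-z)+V(x-z')\ge2V((z-z')/2)\ge2E.$$
The last step applies the definition of $E$ at the midpoint of $z$ and $z'$. Thus $p_kp_l\le Ce^{-2E}$, and the contribution is at most a constant times $\Delta^{C-A/2}R^*$. The exponents $C$ here and in the volume bound do not depend on $A$, so the integral is $o(R^*)$.

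Projection onto the simplex does not increase Euclidean distance to $\eta$. On the remaining set, which has probability $o(R^*)$, we use $\|\hat\pi-\eta\|_1\le2$.

*(b)* Apply Lemma 6 to $g(t,s)=(1-|t|)_+|F_s(t)-\sigma(t)|$. The part of $\mathcal A$ with $|t|\le1$ has probability $O(R^*)$, so Theorem 1(a) gives
$$\mathbb E\|\hat\pi(X)-\eta(X)\|_1/R^*\ge\int\bar g\,d\mu-o(1).$$
The function $\bar g$ is continuous and nonnegative. It vanishes only when the Beta density equals one on an interval, that is, when $\beta s=\beta(1-s)=1$. Since $\mu$ is supported in a fixed compact subset of $(0,1)$, the claim follows. ∎

### B.4 Proof of Corollary 1

Condition on a training sample in the event of Theorem 1. Let $Q$ be the joint law with covariate density $p$ and label probabilities $\hat\pi$. For every set-valued rule, the miscoverage under $Q$ and under the true law differ by at most
$$\epsilon=\tfrac12\mathbb E\|\hat\pi(X)-\eta(X)\|_1=o(R^*)=o(\alpha).$$

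The calibration pairs are i.i.d. from $Q$, and ties are broken continuously. Hence the conditional $Q$-miscoverage $\hat\alpha$ of $\hat{\mathcal C}$ has law $\mathrm{Beta}(j,n_{ca}+1-j)$, where $j=\lfloor\alpha(n_{ca}+1)\rfloor$. Since $j\to\infty$, we have $\hat\alpha/\alpha\to1$ in probability. This proves the coverage statement.

The rule $\hat{\mathcal C}$ thresholds the label probabilities of $Q$. By the Neyman–Pearson lemma, as in [16], it has the smallest expected size among rules with $Q$-miscoverage at most $\hat\alpha$. These include every rule with true miscoverage at most $\hat\alpha-\epsilon$. Therefore $\mathbb E|\hat{\mathcal C}(X)|\le\mathrm{Size}^*(\hat\alpha-\epsilon)$. ∎
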